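# Sparse Transfer along an Unbounded Chain of Tasks: The Measurement Cost of Stable Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in $\mathbb R^p$ changes in at most $h$ coordinates per time step and is observed through $n$ noisy linear measurements per step. Without noise, $n\asymp h\log(ep/h)$ measurements follow it forever from a known start, even if it is dense. With noise, the known bounds that are uniform in time require $n$ to exceed the sparsity of the vector itself. We determine how many measurements are needed. Using the re-targeting principle of transfer $Q$-learning, we construct a recursive polynomial-time estimator whose mean squared error is of order $\sigma^2h\log^2(ep/h)/n$ at all times, provided $n\gtrsim h\log^2(ep/h)$. No estimator and no non-adaptive design of the same energy achieves a better rate, so the squared logarithm is necessary. Below this sample size, noise amplification is unavoidable. For Gaussian designs with $n\gtrsim h\log(ep/h)$, the long-run minimax squared error is $\sigma^2[\exp\{\Theta(h\log^2(ep/h)/n)\}-1]$.

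## 1. Introduction

Dynamic compressed sensing seeks to follow a changing high-dimensional signal from few measurements per step, as in real-time imaging or video; see [20] for a review. One basic model assumes that the *increments* of the signal are sparse [1, 6]. In statistical language, this is a chain of regression tasks in which neighbours differ by a sparse contrast. A single link of the chain is well understood through the theory of transfer learning [3, 12].

We study the whole chain. Can the error stay at the noise level forever when the number of measurements is matched to the increments, and is far too small for the signal itself? The time-uniform bounds in [2, 19, 22] assume a sparse signal and need more measurements than its sparsity. The guarantees of [1] depend on the sparsity of the increments, but they reuse measurement rows across time and control the increments, whose errors can add up. Richards, Negahban and Rebeschini [17] allow independent designs on a tree of tasks, at a sample size per task that grows polynomially with the size of the tree. Sparsity regret bounds [9] concern errors averaged over time and use exponential weights. To our knowledge the question has remained open, even without computational constraints.

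The obvious method corrects the previous estimate by a sparse vector. Its error recursion has the form $\|\hat\theta_t-\theta_t\|_2^2\le C\|\hat\theta_{t-1}-\theta_{t-1}\|_2^2+\cdots$ with $C>1$, which is useless over a long chain. Pooling past batches also fails, because their parameters may be arbitrarily far apart. Chen, Li and Jordan [7] met a similar obstacle to pooling in multi-stage reinforcement learning. Their remedy, developed further in [8], is *re-targeting*: the part of a source response that is specific to its own task is replaced by an estimate of the target's counterpart. The relabelled data are then pooled, debiased and thresholded, and the result is passed to the next stage. We apply this scheme with past batches as sources and time scales as stages.

Our contribution has three parts. First, we give a recursive algorithm that tracks a dense signal at the noise level for unlimited time with $n\asymp h\log^2(ep/h)$. Second, we prove that this sample size and the resulting rate are optimal among all non-adaptive designs of the same energy. Stable tracking therefore costs one logarithm more than recovering a single sparse vector. Third, for Gaussian designs we determine how the error grows between these two sample sizes. It stays bounded in time, but the noise is amplified by a power of $p/h$.

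Several tools come from earlier work: iterative hard thresholding [4], one-step debiasing [11, 23], the benefit of retaining twice as many coordinates as the sparsity [15], and the small-ball method [14]. Comparing windows of geometric lengths goes back to Lepski [13]. Our lower bounds extend arguments of Candès and Davenport [5] and of Reeves, Xu and Zadik [16] to many time scales.

**Organization.** Section 2 sets up the model and Section 3 develops the algorithm. Section 4 states the guarantees and Section 5 concludes. All proofs are in the Appendix.

## 2. Formulation of Transfer along a Chain

### 2.1 Target and source tasks

At each time $t=1,2,\dots$ we observe $X_t\in\mathbb R^{n\times p}$ and
$$
y_t=X_t\theta_t+\xi_t .
$$
The target at time $t$ is $\theta_t$, and the earlier batches are the sources. An estimator $\hat\theta_t$ may use batches $1,\dots,t$ and an initial guess $\hat\theta_0$ that is independent of all designs and noise. We write $\varepsilon_0^2=\mathbb E\|\hat\theta_0-\theta_0\|_2^2$. The guess $\hat\theta_0=0$ is allowed.

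The operator $H_K$ keeps the $K$ entries of largest magnitude, and is the identity when $K\ge p$. We set $\|v\|_{(K)}=\|H_Kv\|_2$. A set of times used as a subscript denotes an average, as in $\theta_B=|B|^{-1}\sum_{k\in B}\theta_k$.

### 2.2 Similarity characterization

Let $\delta_t=\theta_t-\theta_{t-1}$. For an integer $1\le h\le p$ and $R\in(0,\infty]$, the parameter space is
$$
\Omega(h,R)=\{(\theta_t)_{t\ge0}:\ \|\delta_t\|_0\le h,\ \|\delta_t\|_2\le R\ \text{ for all }t\ge1\}.
$$
We assume neither that $\theta_t$ is sparse nor that its changes have a minimum size. All results are expressed through
$$
L=\log(ep/h),\qquad \Lambda_t=\frac{hL}{n}\,\log\big(e\min\{t,p/h\}\big).
$$
The sequence $\Lambda_t$ is nondecreasing and equals $hL^2/n$ once $t\ge p/h$.

## 3. A Re-targeting Algorithm for Tracking

### 3.1 The difficulty of pooling, and its remedy

Suppose we pool a block $B$ of batches to estimate $\theta_B$. Batch $k$ then carries the extra noise $X_k(\theta_k-\theta_B)$, which grows with the amplitude of the changes.

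To remove it, split each batch into folds $(X_k',y_k')$ and $(X_k'',y_k'')$ of $n'=\lfloor n/2\rfloor$ rows. The first fold yields a rough *pilot* $\tilde\theta_k$, with error $\gamma_k=\theta_k-\tilde\theta_k$. On the second fold, define the *re-targeted pseudo-responses*
$$
\hat y_k^{B}=y_k''+X_k''(\tilde\theta_B-\tilde\theta_k)
=X_k''\theta_B+X_k''(\gamma_k-\gamma_B)+\xi_k''.
$$
The mismatch now involves only pilot errors. One least-squares gradient step on the pooled pseudo-data gives
$$
\tilde\theta_B+\frac1{n'|B|}\sum_{k\in B}X_k''^{\top}(\hat y_k^B-X_k''\tilde\theta_B)=u_B,
\quad\text{where}\quad
u_k=\tilde\theta_k+\frac1{n'}X_k''^{\top}(y_k''-X_k''\tilde\theta_k).\tag{1}
$$
Since $u_k$ does not depend on $B$, one vector re-targets batch $k$ to every block. For isotropic designs, the errors $u_k-\theta_k$ are martingale differences, so past mistakes average out.

Long blocks are accurate but out of date. We therefore start from a long block and debias it with successively shorter ones. The contrast between blocks of lengths $2m$ and $m$ has $O(hm)$ nonzero entries and is estimated from about $nm$ rows. Every stage of this cascade costs the same, and there are only $O(L)$ stages.

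### 3.2 The recursive algorithm

Let $J_*=\lceil\log_2(p/h)\rceil$ and $K_j=4h2^j$. For $2^j\le t$, let
$$
B_j(t)=\{2^j(\lfloor t/2^j\rfloor-1)+1,\ \dots,\ 2^j\lfloor t/2^j\rfloor\}
$$
be the latest completed dyadic block of length $2^j$. Then $B_j(t)\subset(t-2^{j+1},t]$ and $B_0(t)=\{t\}$.

> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. *Pilot.* Put $z=y_t'-X_t'\hat\theta_{t-1}$ and $d=0$. Repeat $n'$ times the update $d\leftarrow H_h\big(d+X_t'^{\top}(z-X_t'd)/n'\big)$. Project $d$ onto the centered Euclidean ball of radius $2\|z\|_2/\sqrt{n'}$. Set $\tilde\theta_t=\hat\theta_{t-1}+d$.
> 2. *Re-target and pool.* Compute $u_t$ by (1) and update the block averages.
> 3. *Debias across scales.* Put $J=\min\{\lfloor\log_2t\rfloor,J_*\}$ and $b_{J+1}=\hat\theta_0$. For $j=J,\dots,0$, set
> $$b_j=b_{j+1}+H_{2K_j}\big(u_{B_j(t)}-b_{j+1}\big).$$
> 4. Output $\hat\theta_t=b_0$.

For each scale $j\le J_*$, the algorithm stores one completed average and one running sum. It thus retains $O(pL)$ numbers and no past data. Each step takes $O(n^2p+pL)$ operations. It does not use $\sigma$ or $R$.

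## 4. Theoretical Results

**Assumption 1.** All design rows and noise entries are independent. Each row $x$ satisfies $\mathbb Exx^\top=I_p$ and $\|x^\top v\|_{\psi_2}\le\kappa\|v\|_2$ for all $v$. Each noise entry has mean zero, variance $\sigma^2$ and $\psi_2$-norm at most $\kappa\sigma$.

This is the usual random measurement model. The constants $c,c_0,C$ below are positive and depend only on $\kappa$. The values of $c$ and $C$ may change from line to line.

### 4.1 Convergence rate of the recursive algorithm

**Theorem 4.1 (Time-uniform error).** *Suppose that Assumption 1 holds and $\Lambda_t\le c_0$. For every path in $\Omega(h,R)$, Algorithm 1 satisfies*
$$
\mathbb E\|\hat\theta_t-\theta_t\|_2^2\le C\Lambda_t\,(\sigma^2+e^{-cn}R^2)+2^{\,1-\lfloor th/(4p)\rfloor}\,\varepsilon_0^2 .
$$
*In particular, the bound holds for all $t\ge1$ when $n\ge hL^2/c_0$.*

The initial error is forgotten geometrically. The amplitude $R$ affects the bound only if $R/\sigma$ is exponentially large in $n$. Otherwise, the long-run error is $O(\sigma^2h\log^2(ep/h)/n)$.

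**Remark 1 (Networks of tasks).** Suppose the tasks are the nodes of a connected graph with $h$-sparse contrasts along edges, as in [17], and $\hat\theta_0$ estimates the parameter at a root. Running Algorithm 1 down a shortest-path tree gives the bound of Theorem 4.1 at every node of depth $t$. Thus $O(hL^2)$ observations per non-root node suffice, whatever the size of the graph.

**Remark 2 (Approximate sparsity).** If the path stays within Euclidean distance $\tau$ of a path in $\Omega(h,R)$ with the same starting point, the theorem holds with the additional term $CL\tau^2$. See the end of Appendix A.2.

### 4.2 Optimality over all non-adaptive designs

**Theorem 4.2.** *Let $p\ge2^{30}h$, let $\theta_0=0$ be known, and let the noise be i.i.d. $N(0,\sigma^2)$. Let $X_1,X_2,\dots$ be any deterministic or random matrices, chosen independently of the path and the noise, with $\mathbb E\|X_k\|_F^2\le np$. Then*
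$$
\inf_{\hat\theta_t}\ \sup_{\Omega(h,\sigma\sqrt{\Lambda_t})}\ \mathbb E\|\hat\theta_t-\theta_t\|_2^2\ge c\,\sigma^2\Lambda_t .
$$

Together, Theorems 4.1 and 4.2 show that $n\asymp h\log^2(ep/h)$ is necessary and sufficient for a mean squared error of order $\sigma^2$ at all times. We have not optimized the constants.

The second logarithm is a harmonic sum. A change made $a$ steps ago has been seen in $na$ measurements, so it can remain hidden at squared size about $\sigma^2L/(na)$. There can be $h$ such changes of every age.

### 4.3 Noise amplification below the threshold

Now let the rows be i.i.d. $N(0,I_p)$ and the noise i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Let $\mathfrak M_t$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\hat\theta_t-\theta_t\|_2^2>r)\le1/3$ on every path in $\Omega(h,\infty)$ with $\theta_0=0$.

**Theorem 4.3.** *Let $p\ge2^{30}h$ and $t\ge1$.*

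*(a) If $n\ge h$, then $\mathfrak M_t\ge\sigma^2(e^{c\Lambda_t}-1)$.*

*(b) If $n\ge ChL$, then $\mathfrak M_t\le\sigma^2(e^{C\Lambda_t}-1)$.*

For $n=AhL$ with $A\ge C$, and for $t\ge p/h$, this reads
$$
1+\mathfrak M_t/\sigma^2=(ep/h)^{\Theta(1/A)}.
$$
At the classical sample size of compressed sensing, every method therefore amplifies the noise polynomially in $p/h$. Old hidden changes act as additional noise, and this allows larger recent changes to hide.

**Remark 3 (Limitations).** The estimator in part (b) uses exhaustive search. We do not know whether its error can be attained in polynomial time when $hL\lesssim n\ll hL^2$. Our upper bounds also use isotropy, and they do not cover unknown design covariances.

## 5. Conclusions

Re-targeting makes past batches usable regardless of how far the signal has moved. Combined with debiasing across time scales, it tracks a dense signal indefinitely from $O(h\log^2(ep/h))$ measurements per step. This number is optimal, and with substantially fewer measurements the loss of accuracy is statistical rather than algorithmic. Adaptive measurements, unknown covariances and general linear dynamics remain to be studied.

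## Appendix A. Proofs

### A.1 Three lemmas

In this subsection Assumption 1 holds, $n\ge ChL$ for a large constant $C$, and a fold has $n'\in[n/4,n]$ rows.

The first lemma passes the inherited error through a stage with coefficient exactly one. The idea of keeping $2K$ coordinates is from [15].

**Lemma A.1.** *For $\mu,\zeta\in\mathbb R^p$ and any set $S$ with $|S|\le K$,*
$$
\|H_{2K}(\mu+\zeta)-\mu\|_2^2\le\|\mu_{S^c}\|_2^2+7\|\zeta\|_{(2K)}^2 .
$$

*Proof.* The case $2K\ge p$ is immediate. Otherwise put $u=\mu+\zeta$ and $\omega=\|\zeta\|_{(2K)}$, and let $T$ be the set of retained coordinates. Since $|T\setminus S|\ge2|S\setminus T|$ and $T$ holds the largest entries, $\|u_{T\setminus S}\|_2^2\ge2\|u_{S\setminus T}\|_2^2$. Hence
$$
\|\mu_{S\setminus T}\|_2\le\frac{\|\mu_{T\setminus S}\|_2+\omega}{\sqrt2}+\omega,
\qquad\text{so}\qquad
\|\mu_{S\setminus T}\|_2^2\le\|\mu_{T\setminus S}\|_2^2+6\omega^2 .
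$$
The left side of the claim equals $\|\zeta_T\|_2^2+\|\mu_{S^c}\|_2^2+\|\mu_{S\setminus T}\|_2^2-\|\mu_{T\setminus S}\|_2^2$, and the result follows. ∎

**Lemma A.2 (Pooled noise).** *For $k=1,\dots,m$, let $(X_k,\xi_k)$ be a fold that is independent of the earlier folds and of the vectors $\gamma_1,\dots,\gamma_k$, taken jointly. Put*
$$
\zeta_k=\frac1{n'}X_k^\top(X_k\gamma_k+\xi_k)-\gamma_k,\qquad v_k=\sigma^2+\|\gamma_k\|_2^2 .
$$
*Then for every $K\ge h$,*
$$
\mathbb E\Big\|\sum_{k=1}^m\zeta_k\Big\|_{(K)}^2\le\frac{CKL}{n}\sum_{k=1}^m\mathbb Ev_k .
$$

*Proof.* We may assume $K\le p$. Let $r=2\lceil L\rceil$, so that $r\le n'$.

First let $Z$ be a centered variable with $\|Z\|_{L^q}\le s\sqrt q$ for $2\le q\le r$, and let $Z'$ be an independent copy. We have
$$
\mathbb E(Z-Z')^{2i}\le(8is^2)^i,\qquad
\binom r{2i}\le\binom{r/2}{i}\frac{r^i}{(2i-1)!!},\qquad (2i-1)!!\ge(i/e)^i .
$$
By Jensen's inequality and symmetry, for every real $x$,
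$$
\mathbb E(x+Z)^r\le\sum_{i=0}^{r/2}\binom r{2i}x^{r-2i}\,\mathbb E(Z-Z')^{2i}\le(x^2+8ers^2)^{r/2}.\tag{2}
$$

Let $\mathbb E_k$ denote expectation given the earlier folds and $\gamma_1,\dots,\gamma_k$. Under it, each coordinate of $\zeta_k$ is an average of $n'$ independent centered variables with $\psi_1$-norm at most $C\sqrt{v_k}$. Bernstein's inequality bounds its $L^q$-norm by $C\sqrt{qv_k/n}$ for $2\le q\le n'$. Jensen's inequality, (2), and the triangle inequality in $\ell_{r/2}$ give, for $x\in\mathbb R^p$,
$$
\mathbb E_k\|x+\zeta_k\|_r^2\le\Big(\sum_{i=1}^p(x_i^2+Crv_k/n)^{r/2}\Big)^{2/r}\le\|x\|_r^2+Crp^{2/r}v_k/n .
$$
Apply this with $x=\zeta_1+\dots+\zeta_{k-1}$, take expectations and sum over $k$. To finish, use $\|x\|_{(K)}^2\le K^{1-2/r}\|x\|_r^2$ and $(p/K)^{2/r}\le e$. ∎

**Lemma A.3 (Pilot).** *Let $\mu=\delta+\gamma$ be fixed with $\|\delta\|_0\le h$, and let $z=X\mu+\xi$ be one fold. The vector $d$ returned by step 1 of Algorithm 1 satisfies*
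$$
\mathbb E\|d-\mu\|_2^2\le C\big(\sigma^2+\|\gamma\|_2^2+e^{-cn}\|\delta\|_2^2\big).
$$

*Proof.* Let $\mathcal E$ be the event that both of the following hold:

- every principal submatrix of $X^\top X/n'-I$ of order at most $3h$ has operator norm at most $1/4$;
- $\|z\|_2^2/n'\ge(\sigma^2+\|\mu\|_2^2)/4$.

The first is the restricted isometry property. It holds with probability at least $1-2e^{-cn}$ when $n\ge ChL$ [18, Theorem 10.5.11]. The second holds with the same probability by Bernstein's inequality.

On $\mathcal E$ we follow [4]. Put $w=X\gamma+\xi$ and denote the iterates by $d^i$. The vector thresholded in the next iteration is
$$
\delta+(I-X^\top X/n')(d^i-\delta)+X^\top w/n' .
$$
For any $v$ we have $\|H_hv-\delta\|_2\le2\|(v-\delta)_T\|_2$, where $T$ is the union of the supports of $H_hv$ and $\delta$. It follows that
$$
\|d^{i+1}-\delta\|_2\le\tfrac12\|d^i-\delta\|_2+\sqrt{5/n'}\,\|w\|_2 .
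$$
On $\mathcal E$ the ball in step 1 contains $\mu$, so the projection does not increase the distance to $\mu$. Therefore
$$
\|d-\mu\|_2\le2^{-n'}\|\delta\|_2+5\|w\|_2/\sqrt{n'}+\|\gamma\|_2 ,
$$
and $\mathbb E\|w\|_2^2/n'=\sigma^2+\|\gamma\|_2^2$.

Off $\mathcal E$, use $\|d-\mu\|_2\le2\|z\|_2/\sqrt{n'}+\|\mu\|_2$. This bound has fourth moment at most $C(\sigma^2+\|\mu\|_2^2)^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Ce^{-cn}(\sigma^2+\|\mu\|_2^2)$. ∎

### A.2 Proof of Theorem 4.1

The condition $\Lambda_t\le c_0$ implies $n\ge hL/c_0$, so the lemmas apply when $c_0$ is small. Put
$$
E_k=\mathbb E\|\hat\theta_k-\theta_k\|_2^2,\qquad \sigma_*^2=\sigma^2+e^{-cn}R^2,\qquad T_*=2^{J_*+1}\le4p/h .
$$
Let $\zeta_k=u_k-\theta_k$. By (1), it has the form required in Lemma A.2, with $\gamma_k=\theta_k-\tilde\theta_k$. Lemma A.3, applied given the past with $\delta=\delta_k$ and $\gamma=\theta_{k-1}-\hat\theta_{k-1}$, yields
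$$
\mathbb Ev_k\le C(\sigma_*^2+E_{k-1}).\tag{3}
$$

Write $\bar\theta_j=\theta_{B_j(t)}$ for $j\le J$, and $\bar\theta_{J+1}=\theta_0$. We claim that $\bar\theta_j-\bar\theta_{j+1}$ is supported on a set $S_j$ of size at most $K_j$.

- If $j<J$, both blocks lie in $(t-2^{j+2},t]$. At most $K_j$ coordinates change in this window.
- If $j=J<J_*$, at most $ht\le K_J$ coordinates have changed since time $0$.
- If $j=J=J_*$, then $K_J\ge p$ and we take $S_J=\{1,\dots,p\}$.

Lemma A.1 with $\mu=\bar\theta_j-b_{j+1}$ gives
$$
\|b_j-\bar\theta_j\|_2^2\le\|(b_{j+1}-\bar\theta_{j+1})_{S_j^c}\|_2^2+7\|\zeta_{B_j(t)}\|_{(2K_j)}^2 .\tag{4}
$$
By Lemma A.2, the last term has expectation at most $C(hL/n)\max_{k\in B_j(t)}\mathbb Ev_k$. Moreover, $(J+1)hL/n\le C\Lambda_t$. Summing (4) over $j$ and using (3), we obtain a constant $C_1$ such that
$$
E_t\le\varepsilon_0^2\,\mathbf 1\{t<2^{J_*}\}+C_1\Lambda_t\Big(\sigma_*^2+\max_{\max\{0,t-T_*\}\le k<t}E_k\Big).\tag{5}
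$$
The same inequality holds at all earlier times.

Take $c_0\le1/(2C_1)$. We show by induction that, for $0\le k\le t$,
$$
E_k\le2C_1\Lambda_t\sigma_*^2+2^{1-\lfloor k/T_*\rfloor}\varepsilon_0^2 .
$$
This is clear for $k=0$. For $k\ge1$, insert the hypothesis into (5) at time $k$, using $C_1\Lambda_k\le C_1\Lambda_t\le1/2$. The coefficient of $\sigma_*^2$ is at most $2C_1\Lambda_t$. The coefficient of $\varepsilon_0^2$ is at most $1+\frac12\cdot2$ if $k<T_*$, and at most $\frac12\cdot2^{2-\lfloor k/T_*\rfloor}$ otherwise. This proves the theorem. ∎

*Proof of Remark 2.* Write $\theta_k=\theta_k^\circ+\eta_k$ with $\theta^\circ\in\Omega(h,R)$ and $\|\eta_k\|_2\le\tau$. Define $E_k$ and $\bar\theta_j$ relative to $\theta^\circ$. Lemma A.3 now applies with $\gamma=\theta_{k-1}^\circ+\eta_k-\hat\theta_{k-1}$, which adds $C\tau^2$ to (3). The noise in (4) becomes $\zeta_{B_j(t)}+\eta_{B_j(t)}$. This adds $CL\tau^2$ to (5) and enlarges $C_1$, and the same induction applies. ∎

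### A.3 Proof of Theorem 4.2

Both lower bounds use the following prior. Put
$$
\rho=p/h,\qquad W=\min\{t,\lfloor\rho^{1/5}\rfloor\},\qquad q=\lfloor\rho^{4/5}\rfloor,\qquad M=hW .
$$
Since $Mq\le p$, there are $M$ disjoint groups of $q$ coordinates. Group $g\in\{1,\dots,M\}$ has age $a_g=W+1-\lceil g/h\rceil$. At time $t-a_g+1$, one uniformly chosen coordinate of the group jumps from $0$ to $\beta_g>0$ and stays there. The choices are independent across groups. At most $h$ coordinates change per step. Since $\rho\ge2^{30}$,
$$
\log q\ge4,\qquad \frac{W}{\sqrt q}\le\frac1{32},\qquad
\frac{h\log q}{n}\sum_{a=1}^W\frac1{a+1}\ge c\Lambda_t .\tag{6}
$$

For Theorem 4.2, take $\beta_g^2=\sigma^2\log q/(2na_g)$. Then $\|\delta_k\|_2^2\le\sigma^2\Lambda_t$ for all $k$. Form the groups from a uniformly random permutation of the coordinates.

Fix $g$, and reveal the permutation, the designs and all jumps outside group $g$. The conditional mutual information between the remaining location and the data is at most the mean Kullback–Leibler divergence from the model without this jump. Unconditionally, the location is uniform on $\{1,\dots,p\}$ and independent of the designs. The mean divergence is therefore
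$$
\frac{\beta_g^2}{2\sigma^2}\sum_{k=t-a_g+1}^t\frac{\mathbb E\|X_k\|_F^2}{p}\le\frac{\log q}{4}.
$$
By Fano's inequality, the largest coordinate of $\hat\theta_t$ within the group is the wrong one with probability at least $1/2$. In that case, the squared error on the group is at least $\beta_g^2/2$. The Bayes risk is thus at least $\sum_g\beta_g^2/4$, which is at least $c\sigma^2\Lambda_t$ by (6). ∎

### A.4 Proof of Theorem 4.3(a)

Use the prior of Appendix A.3 with fixed groups. Set $\beta_g^2=s_g-s_{g-1}$, where
$$
s_0=\sigma^2,\qquad \log\frac{s_g}{s_{g-1}}=\frac{\log q}{2n(a_g+1)} .
$$
By (6), $\lambda=\log(s_M/\sigma^2)$ satisfies $\lambda\ge c\Lambda_t$ and $\lambda\ge h/n$. The squared norm $\nu=\|\theta_t\|_2^2=s_M-\sigma^2$ is deterministic. Since $h\le n$,
$$
\nu=s_M(1-e^{-\lambda})\ge s_Mh/(2n).\tag{7}
$$

Add a fictitious batch at time $t+1$, with $\theta_{t+1}=\theta_t$. Group $g$ is then active in $n(a_g+1)$ observations. Let $P$ be the law of all $t+1$ batches under the prior. Let $Q$ be the law with the same design distribution under which the responses are independent of the designs and of each other. Under $Q$, a response is $N(0,s_g)$ when exactly the groups $1,\dots,g$ are active.

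*Step 1: $P$ is close to $Q$.* Consider one observation and two parameters $\theta,\theta'$ with $\sigma^2+\|\theta\|_2^2=\sigma^2+\|\theta'\|_2^2=s$. By Mehler's expansion, the product of their likelihood ratios against $Q$ has $Q$-expectation
$$
\sum_{i\ge0}\Big(\frac{\langle\theta,\theta'\rangle}{s}\Big)^i=\frac{s}{s-\langle\theta,\theta'\rangle};
$$
see also [16].

Draw two independent paths from the prior, and let $o_g$ indicate that they choose the same coordinate in group $g$. When groups $1,\dots,g$ are active, the last expression equals $s_g/s_g'$, where $s_g'=\sigma^2+\sum_{i\le g}\beta_i^2(1-o_i)\le s_g$. We claim that
$$
\frac{s_g}{s_g'}\le\prod_{i\le g}\Big(\frac{s_i}{s_{i-1}}\Big)^{o_i}.
$$
Indeed, if $o_g=1$, passing from $g-1$ to $g$ multiplies the ratio by $s_g/s_{g-1}$. If $o_g=0$, the same amount is added to numerator and denominator, so the ratio does not increase.

Multiply over all observations. The $o_g$ are independent Bernoulli variables with mean $1/q$, so
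$$
\mathrm{KL}(P\|Q)\le\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le\log\mathbb E\prod_{g=1}^Mq^{o_g/2}\le\frac M{\sqrt q}\le\frac h{32}.\tag{8}
$$

*Step 2: the posterior mean is small.* This step follows the extra-sample argument of [16]. Let $\mathcal D$ denote the first $t$ batches, and put $\mathsf m=\mathbb E\|\theta_t-\mathbb E[\theta_t\mid\mathcal D]\|_2^2$. A fictitious observation $(x,y)$ satisfies $\mathbb Ey^2=s_M$ and $\mathbb E(y-x^\top\mathbb E[\theta_t\mid\mathcal D])^2=\sigma^2+\mathsf m$. Given $x$ and all earlier observations, the differential entropy of $y$ is therefore at most $\frac12\log\{2\pi e(\sigma^2+\mathsf m)\}$.

Apply the chain rule for divergence and keep only the $n$ fictitious terms:
$$
\mathrm{KL}(P\|Q)\ge\frac n2\log\frac{s_M}{\sigma^2+\mathsf m}.
$$
Together with (7) and (8), this gives
$$
\mathbb E\big\|\mathbb E[\theta_t\mid\mathcal D]\big\|_2^2=s_M-\sigma^2-\mathsf m\le\frac{s_Mh}{16n}\le\frac\nu8 .
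$$

*Step 3: conclusion.* Let $\theta,\theta'$ be conditionally independent draws of $\theta_t$ given $\mathcal D$. Their inner product is nonnegative and has mean at most $\nu/8$. Hence $\mathbb P(\langle\theta,\theta'\rangle\ge\nu/2)\le1/4$.

If both draws are within squared distance $\nu/4$ of an estimator $\hat\theta_t$, then $\langle\theta,\theta'\rangle\ge\nu/2$. By Jensen's inequality,
$$
\mathbb P\big(\|\hat\theta_t-\theta_t\|_2^2\le\nu/4\big)^2\le1/4 .
$$
It follows that $\mathfrak M_t\ge\nu/4=\sigma^2(e^\lambda-1)/4\ge\sigma^2(e^{\lambda/4}-1)$. ∎

### A.5 Proof of Theorem 4.3(b)

We use the same cascade, but compute fresh pilots at each scale. Let $\mathcal M(D)$ be the set of sequences $f=(f_1,\dots,f_m)$ in $\mathbb R^p$ with
$$
\|f_1\|_0+\sum_{k=2}^m\|f_k-f_{k-1}\|_0\le D .
$$

**Lemma A.4.** *Let $p\ge10h$ and $n'\ge ChL$. Let $X_1,\dots,X_m$ be independent standard Gaussian $n'\times p$ matrices. With probability at least $1-e^{-cn'}$, every $f\in\mathcal M(10hm)$ satisfies $\|X_kf_k\|_2^2\ge n'\|f_k\|_2^2/5000$ for all but at most $m/8$ indices $k$.*

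*Proof.* Put $N=n'm$ and $D=10hm$. Call a row $x$ of $X_k$ *bad* for $f$ if $2500(x^\top f_k)^2<\|f_k\|_2^2$. For fixed $f$, this has probability at most $1/50$.

The set $\mathcal M(D)$ is a union of $\binom{pm}{D}$ subspaces of dimension $D$. On each of them, badness is determined by the sign of a quadratic polynomial. By Warren's theorem [21], in the form given in [10], $N\ge D$ quadratic polynomials in $D$ variables have at most $(16eN/D)^D$ sign patterns. The number $\Pi$ of possible sets of bad rows therefore satisfies
$$
\frac{\log\Pi}{N}\le\frac{10h}{n'}\Big(\log\frac{ep}{10h}+\log\frac{16en'}{10h}\Big)\le10^{-5}
$$
when $C$ is large.

By symmetrization and the maximal inequality for finite classes, the supremum over $f$ of the fraction of bad rows has mean at most $1/50+2\sqrt{2\cdot10^{-5}}<0.03$. By the bounded differences inequality, it is at most $1/16$ with probability at least $1-e^{-cN}$. On this event, at most $m/8$ matrices have more than half of their rows bad. The others satisfy the stated inequality. ∎

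*The estimator.* Split each batch into three folds of $n'=\lfloor n/3\rfloor$ rows. Let $J=\min\{\lfloor\log_2(t+1)\rfloor-1,\ J_*\}$, and use the disjoint blocks
$$
A_j=\{k:\ 2^j\le t-k+1<2^{j+1}\},\qquad 0\le j\le J .
$$
Start from $b_{J+1}=0$. For $j=J,\dots,0$, put $m=2^j$ and do the following.

1. On the first folds, choose $\hat\Delta\in\mathcal M(5hm)$ to minimize $\sum_{k\in A_j}\|y_k-X_k(b_{j+1}+\hat\Delta_k)\|_2^2$. Set $\tilde\theta_k=b_{j+1}+\hat\Delta_k$.
2. On the second folds, compute $\|y_k-X_k\tilde\theta_k\|_2^2/n'$. Let $G_j\subset A_j$ consist of the $\lceil m/2\rceil$ times with the smallest values.
3. On the third folds, compute $u_k$ as in (1). Set $b_j=b_{j+1}+H_{2K_j}(u_{G_j}-b_{j+1})$.

The output is $b_0$. For the analysis, write $\bar\theta_j=\theta_{G_j}$ and $\bar\theta_{J+1}=0$. Note that $\bar\theta_0=\theta_t$.

*One stage.* Condition on the older blocks. This fixes $\gamma=\bar\theta_{j+1}-b_{j+1}$ and $v=\sigma^2+\|\gamma\|_2^2$.

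The vectors $\Delta_k=\theta_k-\bar\theta_{j+1}$, $k\in A_j$, are supported on a common set of size at most $K_j=4hm$. For $j<J$, this holds because $A_j\cup A_{j+1}$ lies in the last $4m$ times. For $j=J$, it holds because either $t<4m$ or $p\le hm$. Hence $\Delta\in\mathcal M(5hm)$ and $f=\hat\Delta-\Delta\in\mathcal M(10hm)$.

We have $y_k-X_kb_{j+1}=X_k\Delta_k+w_k$, where $w_k=X_k\gamma+\xi_k\sim N(0,vI)$. By the optimality of $\hat\Delta$ and a chi-square bound, with probability at least $1-e^{-cn}$,
$$
\sum_{k\in A_j}\|X_kf_k\|_2^2\le4\sum_{k\in A_j}\|w_k\|_2^2\le8n'mv .
$$
At most $m/8$ terms on the left then exceed $64n'v$. On the event of Lemma A.4, at least $3m/4$ times therefore satisfy $\|f_k\|_2^2\le Cv$. Since $\theta_k-\tilde\theta_k=\gamma-f_k$, these times also satisfy
$$
v_k:=\sigma^2+\|\theta_k-\tilde\theta_k\|_2^2\le Cv .
$$

Given the pilots, the statistic in step 2 is distributed as $v_k\chi^2_{n'}/n'$. With probability at least $1-2me^{-cn}$, it lies in $[v_k/2,2v_k]$ for every $k\in A_j$. In that case $v_k\le4Cv$ for all $k\in G_j$.

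Let $\mathcal E_j$ be the intersection of these events. It does not involve the third folds of $A_j$. Since $n\ge ChL$,
$$
\sum_{j=0}^J\mathbb P(\mathcal E_j^c)\le C(p/h)e^{-cn}\le1/6 .
$$

*The recursion.* Define $F_j=\mathbb E\big[\|b_j-\bar\theta_j\|_2^2\,\mathbf 1\{\mathcal E_j\cap\dots\cap\mathcal E_J\}\big]$ and $F_{J+1}=0$. Apply Lemma A.1. Then apply Lemma A.2 conditionally on the older blocks and on the first two folds of $A_j$. This gives
$$
F_j\le F_{j+1}+\frac{ChL}{n}\,(\sigma^2+F_{j+1}).
$$
Consequently,
$$
F_0\le\sigma^2\big\{(1+ChL/n)^{J+1}-1\big\}\le\sigma^2(e^{C\Lambda_t}-1).
$$
By Markov's inequality and the bound on $\sum_j\mathbb P(\mathcal E_j^c)$, with probability at least $2/3$,
$$
\|b_0-\theta_t\|_2^2\le6\sigma^2(e^{C\Lambda_t}-1)\le\sigma^2(e^{6C\Lambda_t}-1).\qquad∎
$$
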